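# Channels with cost constraints: the maximal code size of smooth channels and of the exponential channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds, to within a factor $1+o(1)$, the maximal code size at fixed average error probability for smooth memoryless channels with a per-codeword cost constraint. The channel must have a positive, twice differentiable output density on a connected open subset of $\mathbb R^d$ and satisfy mild growth and nondegeneracy conditions. The maximal code size is then asymptotic to $e^{-\gamma}$ times the minimax meta-converse, where $\gamma$ is Euler's constant, and random coding attains it. The input alphabet is arbitrary, no symmetry is required, and nothing is assumed about the capacity-achieving input. The proof rests on a nonasymptotic converse that compares any code with the random code obtained by shuffling its codewords. For the additive exponential noise channel with a mean constraint, which is not smooth, a separate argument gives an explicit expansion through the constant term. It has no $\log n$ term.

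## I. Introduction

We study $M^\star(n,\epsilon,\beta)$, the largest number of messages that $n$ uses of a memoryless channel can carry with average error probability at most $\epsilon$ when no codeword costs more than $\beta$ per letter. All logarithms are natural.

The first two terms of $\log M^\star$ go back to Strassen [2], Hayashi [3] and Polyanskiy, Poor and Verdú [4]. Tomamichel and Tan treated the third term for discrete channels [5] and for the Gaussian channel [6]. Kostina and Verdú [1] introduced the $\mathsf b$-tilted information density. For discrete channels with costs, and for a class of symmetric continuous channels, they used it to show that
$$\log M^\star(n,\epsilon,\beta)\le nC(\beta)-\sqrt{nV(\beta)}\,Q^{-1}(\epsilon)+\tfrac12\log n+O(1)$$
when $V(\beta)>0$. Here $C$ and $V$ are the capacity-cost and dispersion-cost functions, and $Q$ is the Gaussian tail function. Under regularity conditions, Moulin [7] located the constant term within a few nats. Altuğ and Wagner [8] showed that singular symmetric channels have no logarithmic term.

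All these converses follow from the minimax meta-converse of [4], which we denote by $M_{\rm mc}$. Matthews [9] showed that this bound is attained by codes with non-signalling assistance, so it cannot detect any loss that is specific to ordinary codes. Barman and Fawzi [11] showed that in one shot this loss is at most a factor $1-1/e$ in the success probability, and that some specially constructed channels approach this factor. Elkayam and Feder [12] expressed both random coding and the meta-converse through the distribution of the pairwise error probability. For the Gaussian channel, the recent work [13] compares random spherical codes with the cone-packing bound. Euler's constant appears there in the performance of random codes, but the constant term for optimal codes is left open.

In this paper we show that, for smooth channels, no code improves on random coding by more than a factor $1+o(1)$ in size. Under the assumptions of Section IV-A,
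$$\log M^\star(n,\epsilon,\beta)=\log M_{\rm mc}(n,\epsilon,\beta)-\gamma+O(n^{-c}),\tag{1}$$
where $\gamma=0.577\ldots$ and $c>0$ depends only on the output dimension. The assumptions cover Gaussian channels with any constellation or peak constraint, many non-Gaussian additive noises, and fading channels, including cases in which no formula for the capacity is known. The quantity $M_{\rm mc}$ is given by a linear program, which we do not expand further in general.

We also treat the additive exponential noise channel [14]. Its dispersion was given in [1] and [15], and the coefficient of $\log n$ was left undetermined. With $\kappa=\beta/(1+\beta)$ and $z=Q^{-1}(\epsilon)$, we show that for fixed $\beta>0$ and $0<\epsilon<1$,
$$\log M^\star=n\log(1+\beta)-\sqrt n\,\kappa z+\Big(\frac{2\kappa}3-\frac{\kappa^2}2\Big)z^2+1-\frac{2\kappa}{3}-\gamma+o(1).\tag{2}$$

The converse in (1) is obtained by exchanging pairs of nearly equal output letters. Exchanges preserve the empirical distribution of the output, and they move the log-likelihoods of all codewords by nearly Gaussian amounts. We show that, whatever the correlations between these movements, the expected largest likelihood is essentially no greater than for independent codewords.

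Section II introduces the exchange information density. Section III gives the nonasymptotic converse. Section IV proves (1), and Section V proves (2).

## II. Exchange information density

Let $W(\mathsf y|\mathsf x)>0$ be a channel density from $\mathcal A$ to $\mathcal B$, and write $W(y|x)=\prod_iW(y_i|x_i)$ for $n$-vectors.

**Definition 1 (exchange information density).** For positions $i\ne j$,
$$\Lambda_{ij}(x,y)=\log\frac{W(y_i|x_i)\,W(y_j|x_j)}{W(y_j|x_i)\,W(y_i|x_j)}.$$

This is the amount by which the $\mathsf b$-tilted information density of [1] drops when $y_i$ and $y_j$ are exchanged. The cost term and the optimal output distribution both cancel. For example, with unit Gaussian noise $\Lambda_{ij}=(x_i-x_j)(y_i-y_j)$.

**Definition 2 (pairing rule).** A pairing rule measurably assigns to each $y$ a set $\Pi(y)$ of disjoint pairs of positions, in such a way that exchanging the entries of $y$ in any of these pairs leaves $\Pi(y)$ unchanged. The rule may depend on independent auxiliary randomness.

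Let $\zeta_k$, $k\in\Pi(y)$, be independent fair signs, and let $y^\zeta$ be $y$ with pair $k$ exchanged whenever $\zeta_k=-1$. On each set where $\Pi$ is constant the exchanges preserve measure, so
$$\int f(y)\,dy=\int\mathbb E f(y^\zeta)\,dy.\tag{3}$$
For the same reason, $y\mapsto y^\zeta$ preserves the uniform distribution on the rearrangements of any fixed vector. With $a_k(x,y)=\tanh(\Lambda_k(x,y)/2)$ we have the exact factorization
$$W(y^\zeta|x)=\mathbb E\big[W(y^\zeta|x)\big]\prod_k\big(1+a_k(x,y)\zeta_k\big).\tag{4}$$
Exchanges alter only the signs of the entries of $\mathbf a(x,y)=(a_k(x,y))_k$.

Given $\bar a>0$ and $4\le u\le v$, call a vector $\mathbf a$ *regular* if
$$\max_k|a_k|\le\bar a,\qquad u\le\sum_ka_k^2\le v .$$

For a finite measure $\nu$ on $[0,\infty)$ with finite first moment $m(\nu)$, define
$$L_\nu(\theta)=\int_0^\infty\min\{\theta,\nu(w,\infty)\}\,dw=\inf_{t\ge0}\Big\{t\theta+\int(w-t)^+\nu(dw)\Big\}.\tag{5}$$
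As a function of $\nu$, this is monotone, concave and subadditive, and it is at most $m(\nu)$. Throughout, $\xi$ is a unit exponential random variable. Then $\mathbb E\log\xi=-\gamma$ and
$$\mathbb E L_\nu(\theta\xi)=\theta\int_0^\infty\big(1-e^{-\nu(w,\infty)/\theta}\big)\,dw.\tag{6}$$
In particular, $\mathbb EL_\nu(\xi)$ is the expected largest point of a Poisson process with intensity $\nu$. The next result shows that variables of the form (4) cannot do much better.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Suppose that $\delta=C_0u\sqrt{\bar av}\le1$. Let $\mathbf a_1,\dots,\mathbf a_M$ be regular, let $w_j>0$, and put $V_j=w_j\prod_k(1+a_{jk}\zeta_k)$. If $\nu$ is the sum of the laws of $V_1,\dots,V_M$, then
$$\mathbb E\max_jV_j\le\mathbb EL_\nu(e^\delta\xi)+C_0e^{-u/16}\sum_jw_j .$$

*Proof.* Appendix A. ∎

## III. Nonasymptotic bounds

Fix a cost function $\mathsf b:\mathcal A\to[0,\infty)$ and let $\mathcal F_n=\{x:\sum_i\mathsf b(x_i)\le n\beta\}$.

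**Definition 3.** An $(n,M,\epsilon,\beta)$ code consists of $M$ equiprobable codewords in $\mathcal F_n$ and a decoder whose average error probability is at most $\epsilon$.

For a measure $P$ on $\mathcal F_n$ of mass at most one, let $\nu_y$ be the image of $P$ under $x\mapsto W(y|x)$. Put
$$S_P(\theta)=\int L_{\nu_y}(\theta)\,dy,\qquad S(\theta)=\sup_PS_P(\theta).$$
By the Neyman–Pearson lemma,
$$S_P(\theta)=\max\Big\{\iint T(x,y)W(y|x)\,P(dx)\,dy:\ 0\le T\le1,\ \int T(x,y)P(dx)\le\theta\ \ \forall y\Big\}.\tag{7}$$
By concavity, the supremum defining $S$ may be restricted to permutation-invariant probability measures.

A code with empirical distribution $P$ has maximum-likelihood success probability $S_P(1/M)$. Hence $M^\star$ is at most
$$M_{\rm mc}(n,\epsilon,\beta)=\sup\{M\in[1,\infty):S(1/M)\ge1-\epsilon\}.$$
This is the minimax meta-converse in its linear programming form [9], [10].

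In the other direction, draw $M$ codewords independently from $P$. By (6), the average maximum-likelihood success probability is
$$\frac1M\iint\big(1-(1-\nu_y(w,\infty))^M\big)\,dw\,dy\ \ge\ \mathbb ES_P(\xi/M).\tag{8}$$
Let $M_{\rm rc}(n,\epsilon,\beta)$ be the largest $M$ for which some $P$ makes the left side at least $1-\epsilon$. Then $M_{\rm rc}\le M^\star$. Our converse has the same form as (8).

**Theorem 2 (Converse).** Fix a pairing rule, and let $\bar a,u,v,\delta$ be as in Theorem 1. Consider an $(n,M,\epsilon,\beta)$ code with transmitted codeword $X$ and output $Y$. Let $P$ be the law of a uniformly random rearrangement of $X$. Then
$$1-\epsilon\le\mathbb ES_P(e^\delta\xi/M)+\mathbb P[\mathbf a(X,Y)\text{ is not regular}]+C_0e^{-u/16}.$$

*Proof.* We may condition on the auxiliary randomness. By (3),
$$M(1-\epsilon)\le\int\mathbb E\max_xW(y^\zeta|x)\,dy,$$
where $x$ runs over the codewords.

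For each $y$, bound the maximum over the codewords with irregular $\mathbf a(x,y)$ by their sum. By (3), this contributes $M\,\mathbb P[\mathbf a(X,Y)\text{ is not regular}]$.

Apply (4) and Theorem 1 to the other codewords. They contribute at most
$$\int\mathbb EL_{\mu_y}(e^\delta\xi)\,dy+C_0e^{-u/16}M,$$
where $\mu_y$ is the sum, over all codewords, of the laws of $W(y^\zeta|x)$.

The integral is unchanged if $y$ is replaced by a uniformly random rearrangement of $y$. The average of $\mu_y$ over rearrangements is $M\nu_y$. By concavity, the integral is at most
$$\int\mathbb EL_{M\nu_y}(e^\delta\xi)\,dy=M\,\mathbb ES_P(e^\delta\xi/M).\qquad∎$$

## IV. Asymptotic analysis

### A. Assumptions

(i) The channel is stationary and memoryless, and $\mathcal B$ is a connected open subset of $\mathbb R^d$. The Lebesgue density $W(\mathsf y|\mathsf x)$ is jointly measurable, positive, and $C^2$ in $\mathsf y$.

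(ii) For each compact $K\subset\mathcal B$ there is a constant $C_K$ such that
$$W\le C_K,\qquad|\nabla_{\mathsf y}\log W|\le C_K(1+|\log W|)\qquad\text{on }\mathcal A\times K .$$
Also, for each $B<\infty$, $\log W$ and its first two $\mathsf y$-derivatives are bounded on $\{\mathsf b\le B\}\times K$.

(iii) There are a probability density $q$ and constants $\alpha>1$ and $A<\infty$ such that, for all $\mathsf x$,
$$\int W(\mathsf y|\mathsf x)^\alpha q(\mathsf y)^{1-\alpha}\,d\mathsf y\le A(1+\mathsf b(\mathsf x))^A .$$

(iv) $\beta>\inf\mathsf b$, and not all input letters have the same output distribution.

**Example.** With $q(\mathsf y)\propto(1+|\mathsf y|)^{-d-1}$, conditions (i)–(iii) hold for the following channels under the power cost, with any restriction on the input alphabet:

- Additive noise with a bounded positive $C^2$ density $f$ that has a finite moment of some positive order and satisfies $|\nabla\log f|\le C(1+|\log f|)$. This includes Gaussian, logistic, Student and Cauchy noise, and finite Gaussian mixtures.
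- Noncoherent Rayleigh block fading with any number of antennas.
- Scalar complex Rayleigh fading known at the receiver, with $\mathcal B=(\mathbb C\setminus\{0\})\times\mathbb C$.

### B. Maximal code size

**Theorem 3.** Assume (i)–(iv), and let $c=1/(13d+33)$. Uniformly over $\epsilon$ with $\min\{\epsilon,1-\epsilon\}\ge\exp(-n^{c/2})$,
$$\log M^\star(n,\epsilon,\beta)=\log M_{\rm rc}(n,\epsilon,\beta)+O(n^{-c})=\log M_{\rm mc}(n,\epsilon,\beta)-\gamma+O(n^{-c}).$$

In this section and in Appendices B and C, $u=n^c$ and $n$ is large. The letter $C$ denotes constants that depend only on the channel, the cost function and $\beta$.

By (iii), $M_{\rm mc}$ is finite. By (iv), there are two letters with different output distributions, one of which costs less than $\beta$. Over these letters there are admissible constant-composition codes of positive rate and linear minimum distance. If the rate is small enough, the Bhattacharyya bound makes their error probability exponentially small. We can therefore fix $R>0$ such that $M_{\rm mc}\ge e^{2nR}$ for all $\epsilon$ in the stated range.

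The proof uses three lemmas. The first supplies a pairing rule that works for every codeword except the nearly constant ones, which carry little information.

**Lemma 1.** There are a permutation-invariant set $\mathcal S\subset\mathcal F_n$ and a pairing rule with the following properties.

(a) If $x\in\mathcal S$ is sent, then with probability at least $1-e^{-u/2}$,
$$\max_k|a_k(x,Y)|\le Cu^{-12},\qquad u^5\le\sum_ka_k(x,Y)^2\le Cu^8.\tag{9}$$

(b) If $P_0$ is a measure of mass at most one on $\mathcal F_n\setminus\mathcal S$ and $\theta\le e^{-7nR/8}$, then $S_{P_0}(\theta)\le e^{-u}$.

The second shows that the random factor $\xi$ acts like the constant $e^{-\gamma}$.

**Lemma 2.** For every permutation-invariant $P$ on $\mathcal F_n$ and every $\theta\le3e^{-nR}$,
$$S_P(e^{-\gamma-C/u}\theta)-e^{-u/3}\le\mathbb ES_P(\theta\xi)\le S_P(e^{-\gamma+C/u}\theta)+e^{-u/3}.$$

The third converts small changes in probability into small changes in code size.

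**Lemma 3.** For all $\theta>0$ and $0<\rho\le1$,
$$S((1+\rho)\theta)\ge S(\theta)+\rho\,n^{-C}\big[S(\theta)(1-S(\theta))\big]^{\alpha/(\alpha-1)}.$$

Lemma 1 is proved in Appendix B, and Lemmas 2 and 3 in Appendix C.

*Proof of Theorem 3.* Put $\eta=e^{-u/20}$ and $\Delta=C/u$ with $C$ large. In the stated range of $\epsilon$, Lemma 3 gives
$$S(\theta)\ge1-\epsilon-\eta\quad\Longrightarrow\quad S(e^\Delta\theta)>1-\epsilon+\eta.\tag{10}$$
Indeed, if $S(\theta)$ is within $\eta$ of $1-\epsilon$, the gain in Lemma 3 is at least $\exp(-C\sqrt u)$, which exceeds $2\eta$.

*Converse.* Take an $(n,M,\epsilon,\beta)$ code with $M\ge e^{nR}$. By Lemma 1(b), the codewords outside $\mathcal S$ contribute at most $e^{-u}$ to the success probability.

Apply Theorem 2 to the $M_1$ codewords in $\mathcal S$, with $\bar a=Cu^{-12}$ and $v=Cu^8$, so that $\delta=O(1/u)$. Let $P_1$ and $P$ be the shuffled distributions of this subcode and of the whole code. Monotonicity of $L_\nu$ in $\nu$ gives $M_1S_{P_1}(\theta/M_1)\le MS_P(\theta/M)$. Hence, by Lemmas 1(a) and 2,
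$$1-\epsilon\le\mathbb ES_P(e^\delta\xi/M)+e^{-u/17}\le S(e^{-\gamma+\Delta}/M)+\eta .$$
Now (10) gives $M\le e^{-\gamma+2\Delta}M_{\rm mc}$.

*Achievability.* Let $M$ be the largest integer below $e^{-\gamma-2\Delta}M_{\rm mc}$. Then $M\ge e^{nR}$ and $S(e^{-\gamma-2\Delta}/M)\ge1-\epsilon$. By (10), some permutation-invariant $P$ satisfies $S_P(e^{-\gamma-\Delta}/M)>1-\epsilon+\eta$. Lemma 2 and (8) then give $M_{\rm rc}\ge M$. ∎

*Remark 1.* The proof applies unchanged to any permutation-invariant subset of $\mathcal F_n$ for which $M_{\rm mc}\ge e^{2nR}$ with a fixed $R>0$. Subject to that condition, one may impose further separable costs or prescribe the composition of the codewords.

*Remark 2.* For the channels of Theorem 3, every upper bound on $\log M^\star$ that is derived from the meta-converse can be lowered by $\gamma-o(1)$ nats, about $0.83$ bits.

## V. The exponential channel

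Let $Y=x+N$, where the $N_i$ are independent unit exponentials, $x\ge0$, and $|x|=\sum_ix_i\le s=n\beta$. Inequalities between vectors are coordinatewise. Theorem 3 does not apply, because at an output that $x$ can produce every exchange information density is $0$ or $\infty$.

**Theorem 4.** Fix $\beta>0$ and $0<\epsilon<1$. Let $\Sigma$ be a sum of $n+1$ independent unit exponentials, and define $t_\epsilon$ by $\mathbb P[\Sigma>t_\epsilon]=\epsilon$. Then
$$M^\star(n,\epsilon,\beta)=(1+o(1))\,e^{1-\gamma}\Big(1+\frac{n\beta}{t_\epsilon}\Big)^n.\tag{11}$$
Equivalently, (2) holds.

We first reduce the problem to one about volumes. Append to each codeword its unused cost $s-|x|$ as an extra letter. This leaves the maximum-likelihood success probability exactly unchanged, since
$$\int_0^\infty\max_xe^{s-|y|-y'}\,1\{x\le y,\ s-|x|\le y'\}\,dy'=\max_xe^{|x|-|y|}\,1\{x\le y\}.$$
So we may consider codes in $\mathcal D_s$, where $\mathcal D_t=\{x\in\mathbb R_+^{n+1}:|x|=t\}$.

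Let $\phi(t)$ be the fraction of $\mathcal D_{s+t}$ covered by the simplices $x+\mathcal D_t$ as $x$ runs over the code. Let $\theta(t)=M(t/(s+t))^n$ be their total relative volume. Integrating over $|y|$ shows that the success probability is
$$\mathbb E\big[\phi(\Sigma)/\theta(\Sigma)\big].\tag{12}$$
Clearly $\phi\le\min\{1,\theta\}$. The next lemma replaces this bound by $1-e^{-\theta}$. Recall that $\kappa=\beta/(1+\beta)$.

**Lemma 4.** Suppose that $M$ is such that $\theta(t_0)=1$ for some $t_0=n+O(\sqrt n)$. Then $\theta(t_0+v)\to e^{\kappa v}$ for each fixed $v$, and the following hold.

(a) Every sequence of codes has $\limsup\phi(t_0+v)\le1-\exp(-e^{\kappa v})$.

(b) There are random codes with $\mathbb E\phi(t_0+v)\to1-\exp(-e^{\kappa v})$ for each fixed $v$, and with
$$1-\frac{\mathbb E\phi(t_0+v)}{\theta(t_0+v)}\le3e^{\kappa v/4}\qquad\text{for }-n^{2/3}\le v\le0\text{ and large }n.$$

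*Proof.* Appendix D. ∎

*Proof of Theorem 4.* Let $M$ be as in Lemma 4, and let $f$ be the density of $\Sigma$. Then $f(t_0)$ has order $n^{-1/2}$. The ratio $f(t_0+v)/f(t_0)$ is uniformly bounded and tends to $1$ for fixed $v$. The difference between (12) and $\mathbb P[\Sigma\le t_0]$ is
$$\int f(t_0+v)\Big[\frac{\phi(t_0+v)}{\theta(t_0+v)}-1\{v<0\}\Big]dv .$$

The range $|v|>n^{2/3}$ contributes $o(n^{-1/2})$. In the remaining range, the bracket is nonpositive for $v<0$ and lies in $[0,e^{-\kappa v/2}]$ for $v\ge0$. Apply Fatou's lemma with Lemma 4(a), and dominated convergence with Lemma 4(b). For optimal codes the difference is therefore
$$\frac{f(t_0)}{\kappa}\int_0^\infty\Big[\frac{1-e^{-\theta}}\theta-1\{\theta<1\}\Big]\frac{d\theta}\theta+o(n^{-1/2}).$$
The integral equals $\mathbb E\log(\xi/U)=1-\gamma$, where $U$ is uniform on $[0,1]$ and independent of $\xi$. So the optimal success probability is
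$$\mathbb P[\Sigma\le t_0+(1-\gamma)/\kappa]+o(n^{-1/2}).$$

Now choose $M$ with $\log\theta(t_\epsilon)\to1-\gamma+\rho$, for a fixed $\rho\ne0$. For large $n$, the optimal success probability is below $1-\epsilon$ if $\rho>0$ and above it if $\rho<0$. It is also nonincreasing in $M$, which proves (11). The Cornish–Fisher expansion $t_\epsilon=n+\sqrt n\,z+(z^2+2)/3+o(1)$ turns (11) into (2). ∎

*Remark 3.* The achievability argument for this channel in [1] treats the output density induced by a uniform input on the simplex as a function of $|y|$ alone. That density in fact tends to zero with any one coordinate of $y$, and we do not use the argument. The codewords in Lemma 4(b) lie on random faces of the simplex.

## VI. Conclusion

For memoryless channels satisfying (i)–(iv), random coding attains the maximal code size to within a factor $1+O(n^{-c})$, and the minimax meta-converse exceeds it by a factor tending to $e^\gamma$. Exchanging output letters requires no knowledge of the optimal input or output distribution, which is why no symmetry is needed. We have not tried to optimize $c$. For the exponential channel, the expansion is explicit through the constant term.

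Channels with finite output alphabets are not covered, because for finite input and output alphabets the nonzero exchange information densities cannot be made small.

## Appendix A: Proof of Theorem 1

In this appendix $C$ denotes absolute constants, and $\varphi$ is the standard Gaussian density.

The first lemma is a one-sided relative of Šidák's inequality [16]. The use of centering in place of symmetry comes from [17], [18]. For equal thresholds, Mulgund [19] obtained a sharp comparison using centered exponential tilts of half-lines. We need unequal thresholds and give a direct proof.

**Lemma 5.** Let $G$ be a standard Gaussian vector, let $e_1,\dots,e_M$ be unit vectors, and let $\tau_1,\dots,\tau_M$ be real. Then
$$\mathbb P[\exists j:\langle e_j,G\rangle>\tau_j]\le1-e^{-\sum_jQ(\tau_j)}+C\sum_jQ(\tau_j)\,e^{-(\tau_j^+)^2/4}.$$

*Proof.* The indices with $\tau_j\le3$ are handled by the union bound, so assume that all $\tau_j>3$. For a convex set $D$ containing the ball of radius $3$ about the origin, put
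$$\Psi(D)=\min_h\log\mathbb E\big[e^{\langle h,G\rangle}1_D(G)\big]\le\log\mathbb P[G\in D].$$
The minimizers lie in a compact set that does not depend on $D$. At a minimizer, the tilted measure on $D$ has mean zero. For the whole space, $\Psi=0$.

Fix a unit vector $e$, and let $D_t=D\cap\{\langle e,\cdot\rangle\le t\}$. Then $t\mapsto\Psi(D_t)$ is continuous on $[3,\infty]$. Let $h$ be the minimizer for $D_t$. Let $f$ be the marginal density in direction $e$ of the Gaussian measure weighted by $e^{\langle h,\cdot\rangle}1_D$, normalized to have mass one on $(-\infty,t]$. On this half-line $f$ has mean zero.

Marginals of log-concave functions are log-concave [20], so $f/\varphi$ is log-concave. Using the same $h$ for larger $t$ shows that the upper right derivative of $\Psi(D_t)$ is at most $f(t+)$, and log-concavity gives $f(t+)\le f(t-)$.

Choose $\mu\in(0,1)$ with $\mu=\varphi(t-\mu)/(1-Q(t-\mu))$. Then
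$$g(z)=\frac{\varphi(z-\mu)}{1-Q(t-\mu)}$$
is a probability density on $(-\infty,t]$ with mean zero and $g(t)=\mu$.

Since $f/g$ is log-concave, the set $\{z<t:f(z)>g(z)\}$ is an interval. Suppose that $f(t-)>\mu$. Then this interval has right endpoint $t$. Its left endpoint $z_0$ is finite, since the two masses agree. Hence $\int_{-\infty}^t(z-z_0)(f-g)\,dz>0$, which contradicts the equality of masses and means. So $f(t-)\le\mu$.

We have $\mu\le2\varphi(t-1)$, and therefore
$$\mu\le\frac{\varphi(t)e^{t\mu}}{1-Q(t-1)}\le\varphi(t)\big(1+Ce^{-t^2/4}\big).$$
Integrating over $t\ge\tau$ gives $\Psi(D_\tau)\ge\Psi(D)-Q(\tau)(1+Ce^{-\tau^2/4})$. Impose the $M$ constraints one at a time, and use $e^{-x-y}\ge e^{-x}-y$ for $x,y\ge0$. ∎

The next lemma is a form of Lindeberg replacement for a smooth maximum (compare [21]). Slightly enlarging the Gaussian variable removes the additive error altogether.

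**Lemma 6.** There is an absolute constant $C_1$ with the following property. Let $p\ge2$, $p\bar a\le1/C_1$ and $\omega=1+C_1p\bar a$. For $w_j>0$, $|a_j|\le\bar a$, a fair sign $\zeta$ and a standard Gaussian variable $G$,
$$\mathbb E\big\|(w_j(1+a_j\zeta))_j\big\|_p\le\mathbb E\big\|(w_je^{\omega a_jG-\omega^2a_j^2/2})_j\big\|_p .$$

*Proof.* For $r_j>0$, put $r_j(t)=1+t(r_j-1)$ and $F(t)=\|(w_jr_j(t))_j\|_p$. Differentiation gives
$$F''(t)=\frac{p-1}2F(t)^{1-2p}\sum_{i,j}(w_iw_j)^p\,\big(r_i(t)r_j(t)\big)^{p-2}(r_i-r_j)^2 .$$
If all $|\log r_j|\le\ell$, then on $[0,1]$ the function $F''$ is within a factor $e^{4p\ell}$ of $F''(0)$. So
$$F(1)=F(0)+F'(0)+e^{4\vartheta p\ell}\sum_{i,j}c_{ij}(r_i-r_j)^2,\qquad|\vartheta|\le1,$$
where the $c_{ij}\ge0$ depend only on $w$ and $p$. The term $F'(0)$ is linear in $r-1$, so it has mean zero in both cases below.

For $r_j=1+a_j\zeta$, the last term is at most $e^{8p\bar a}\sum c_{ij}(a_i-a_j)^2$.

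For the Gaussian factors, take $\ell=\omega\bar a|G|+\omega^2\bar a^2/2$. Then
$$|r_i-r_j|\ge e^{-\ell}\omega\,|a_i-a_j|\,\big|G-\omega(a_i+a_j)/2\big| .$$
Since $\omega\le2$ and $e^{-(4p+2)\ell}\ge1-5p\ell$, the last term has mean at least $\omega^2(1-Cp\bar a)\sum c_{ij}(a_i-a_j)^2$. Here $C$ does not depend on $C_1$. For $C_1$ large, $\omega^2(1-Cp\bar a)\ge e^{8p\bar a}$. ∎

From now on take $p=(\bar av)^{-1/2}$. If $C_0$ is large, the condition $\delta\le1$ implies the hypotheses of Lemma 6. Let $\chi=\xi^{-1/p}/\Gamma(1-1/p)$, independent of $G$.

**Lemma 7.** Let $\mathbf a$ be regular, and put $\sigma^2=\sum_k a_k^2$. Let $U$ and $U'$ be any two of the unit-mean variables
$$\prod_k(1+a_k\zeta_k),\qquad e^{\sigma G-\sigma^2/2},\qquad\chi\,e^{\omega\sigma G-\omega^2\sigma^2/2}.$$
Then $\mathbb E(U-e^\delta t)^+\le\mathbb E(U'-t)^++Ce^{-u}$ for all $t\ge0$.

Consequently, let $\nu$ be a mixture of the laws of $wU$ over pairs $(w,\mathbf a)$ with $\mathbf a$ regular, and let $\nu'$ be the same mixture of the laws of $wU'$. Then
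$$L_\nu(\theta)\le L_{\nu'}(e^\delta\theta)+Ce^{-u}m(\nu).\tag{13}$$

*Proof.* Write $\tilde U$ for the size-biased version of $U$, so that $\mathbb E(U-t)^+=\mathbb E(1-t/\tilde U)^+$. It suffices to couple the three size-biased logarithms so that they are within $\delta$ of each other, except with probability $Ce^{-u}$. Every estimate below holds outside an event of that probability.

The first logarithm is a sum of independent two-valued terms. The $k$th term has mean $a_k^2/2+O(a_k^4)$, variance $a_k^2+O(a_k^4)$ and range $O(|a_k|)$. Embed the centered terms in a Brownian motion $B$ by successive exit times $\tau_k$. These times are independent, their means are the variances above, and the variables $\tau_k/a_k^2$ have a uniformly bounded exponential moment.

Since $\sum a_k^4\le\bar a^2v$, Bernstein's inequality gives $|\sum\tau_k-\sigma^2|\le Cu\bar a\sqrt v$. By the reflection principle, $B$ oscillates by at most $Cu\sqrt{\bar av}$ on this window about $\sigma^2$. Hence the first logarithm is within $Cu\sqrt{\bar av}$ of $\sigma^2/2+B(\sigma^2)$, which is a version of the second.

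A version of the third is $\omega^2\sigma^2/2+\omega B(\sigma^2)+\log\tilde\chi$. Size-biasing $\chi$ turns $\xi$ into a gamma variable of shape $1-1/p$, so $|\log\tilde\chi|\le Cu/p$. Also $|B(\sigma^2)|\le C\sqrt{uv}\le Cv$. The third logarithm is therefore within $C(p\bar av+u/p)\le Cu\sqrt{\bar av}$ of the second.

Taking $C_0$ large proves the first claim. The second formula in (5) then gives (13). ∎

*Proof of Theorem 1.* Put $\sigma_j=\omega\|\mathbf a_j\|_2\ge\sqrt u$ and
$$V_j'=w_j\exp\big(\omega\langle\mathbf a_j,G\rangle-\sigma_j^2/2\big).$$
Let $\chi_j$ be independent copies of $\chi$. Applying Lemma 6 to one sign at a time,
$$\mathbb E\max_jV_j\le\mathbb E\|(V_j)_j\|_p\le\mathbb E\|(V'_j)_j\|_p=\mathbb E\max_j\chi_jV_j'.$$
The equality holds because a minimum of independent exponentials is exponential.

Condition on the $\chi_j$. The event $\{\chi_jV'_j>w\}$ is a half-space with threshold
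$$\tau_j=\frac{\sigma_j}2+\frac1{\sigma_j}\log\frac{w}{w_j\chi_j}.$$
Apply Lemma 5 and integrate over $w>0$. The integral of $Q(\tau_j)$ is $w_j\chi_j$, and the range $w<w_j\chi_j$ contributes $2Q(\sigma_j/2)w_j\chi_j$ to it. Outside that range, $\tau_j\ge\sigma_j/2$. So the $j$th error term integrates to at most $Ce^{-u/16}w_j\chi_j$.

Now average over the $\chi_j$, using Jensen's inequality and (6). This gives
$$\mathbb E\max_jV_j\le\mathbb EL_{\nu'}(\xi)+Ce^{-u/16}\sum_jw_j,$$
where $\nu'$ is the sum of the laws of the $\chi_jV_j'$. Finally, apply (13) with the roles of $\nu$ and $\nu'$ exchanged. ∎

## Appendix B: Proof of Lemma 1

*Choice of constants.* Fix $\alpha'\in(1,\alpha)$. Write $D$ for the Rényi divergence of order $\alpha'$, and $W_{\mathsf x}=W(\cdot|\mathsf x)$. By (iii), for each $\lambda>0$ there is $C_\lambda\ge0$ with $D(W_{\mathsf x}\|q)\le C_\lambda+\lambda\mathsf b(\mathsf x)$. Choose first $r<1/2$ and $\lambda$, and then $\rho$ and $B$, all positive, so that $\rho+\beta/B<1$ and
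$$2r+\lambda\beta+(\rho+\beta/B)\big(C_\lambda+\log(1/r)\big)\le R/2.\tag{14}$$

Let $z_1,z_2,\dots$ be distinct and dense in $\mathcal B$, and put $g_l(\mathsf x)=\nabla\log W(z_l|\mathsf x)$. We claim that there is an integer $K$ such that, for letters of cost at most $B$,
$$\max_{l\le K}|g_l(\mathsf x)-g_l(\mathsf x')|\le3/K\quad\Longrightarrow\quad D\big(W_{\mathsf x}\,\|\,(1-r)W_{\mathsf x'}+rq\big)\le2r.\tag{15}$$

Otherwise, take a violating pair for each $K$. By (ii) and the Arzelà–Ascoli theorem, both log-densities converge locally in $C^1$ along a subsequence. By (iii), the ratios $W_{\mathsf x}/q$ are bounded in $L^\alpha(q)$, so both limits are logarithms of probability densities. Their gradients agree on a dense set and $\mathcal B$ is connected, so the limits coincide.

With respect to $q$, the integrand defining the divergence is at most $r^{1-\alpha'}(W_{\mathsf x}/q)^{\alpha'}$, which is uniformly integrable. The divergences therefore converge to a limit of at most $-\log(1-r)<2r$. This contradiction proves (15).

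*The set $\mathcal S$.* Partition $\{\mathsf b\le B\}$ into finitely many measurable classes, say $J$, on each of which every $g_l$ with $l\le K$ varies by at most $1/K$. Call a class *heavy* for $x$ if it contains at least $\rho n/J$ letters of $x$. At most $(\rho+\beta/B)n$ letters lie outside the heavy classes.

Put $x$ in $\mathcal S$ if there are two heavy classes and an $l\le K$ such that the values of $g_l$ on the two classes are at distance at least $1/K$ from each other.

*Proof of (b).* Fix a letter $\mathsf x_j$ in each class, and put $q_j=(1-r)W_{\mathsf x_j}+rq$. Let $x\notin\mathcal S$, and let $j$ be a heavy class for $x$.

By (15), every letter in a heavy class has $D(W_{x_i}\|q_j)\le2r$. Every other letter has $D(W_{x_i}\|q_j)\le\log(1/r)+C_\lambda+\lambda\mathsf b(x_i)$. By (14), the sum over $i$ is at most $nR/2$. Markov's inequality gives
$$\mathbb P\big[W(Y|x)>e^{3nR/4}q_j^{\otimes n}(Y)\big]\le e^{-(\alpha'-1)nR/4}.$$
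Taking $t=e^{3nR/4}\sum_jq_j^{\otimes n}(y)$ in (5), we get
$$S_{P_0}(\theta)\le J\theta e^{3nR/4}+e^{-(\alpha'-1)nR/4}\le e^{-u}.$$

*The pairing rule.* Put $h=u^{-13}$ and $m=\lceil u^{32}\rceil$, and note that $nh^d=u^{33}$. For large $n$, the cubes of side $h$ centered at $z_1,\dots,z_K$ are disjoint and lie in $\mathcal B$.

Order the positions uniformly at random. For each cube, take the first $2m$ positions whose outputs lie in it, and pair them consecutively. If there are fewer than $2m$ such positions, take none. Exchanges within pairs do not change which positions fall in which cube, so this is a pairing rule.

*Proof of (a).* Except with probability $Cne^{-u}$, every $Y_i$ that lies in a cube has $W(Y_i|x_i)\ge e^{-u}$. By (ii) and Grönwall's inequality, $|\nabla\log W(\cdot|x_i)|\le Cu$ throughout that cube. Hence $|a_k|\le Chu=Cu^{-12}$ and $\sum a_k^2\le Cmh^2u^2\le Cu^8$.

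For the lower bound, take the two heavy classes and the index $l$ from the definition of $\mathcal S$. Below, $c'$ denotes positive constants. By (ii) and the Chernoff bound, except with probability $e^{-c'nh^d}$, cube $l$ receives at most $Cnh^d$ outputs in all and at least $c'nh^d$ from each of the two classes.

Condition on which positions fall in the cube. Since $m=o(nh^d)$, each successive pair joins the two classes with conditional probability at least $c'$. For such a pair $\{i,j\}$,
$$\Lambda_{ij}=\langle g_l(x_i)-g_l(x_j),\,Y_i-Y_j\rangle+O(h^2).$$
The outputs are conditionally independent, and those from the two classes have densities at least $c'h^{-d}$ on the cube. So each such pair independently has $|\Lambda_{ij}|\ge c'h$ with probability at least $c'$. It follows that, except with probability $e^{-c'm}$, we have $\sum a_k^2\ge c'mh^2\ge u^5$. ∎

## Appendix C: Proofs of Lemmas 2 and 3

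*Proof of Lemma 2.* Since $P$ is permutation-invariant, $\nu_y$ is the mixture of the laws of $W(y^\zeta|x)$ over $x\sim P$ and the auxiliary randomness.

Delete the components for which $x\notin\mathcal S$ or (9) fails. In each remaining component, replace the product in (4) by $e^{\sigma G-\sigma^2/2}$, where $\sigma^2=\sum a_k^2\ge u^5$. Call the result $\nu'_y$, and put
$$H(s)=\int L_{\nu'_y}(e^s)\,dy\in[0,1].$$
By subadditivity, (3), Lemma 1 and (13),
$$H(s-C/u)-Ce^{-u/2}\le S_P(e^s)\le H(s+C/u)+Ce^{-u/2}\qquad\text{for }s\le-7nR/8.\tag{16}$$

We next show that $H'$ varies slowly. Fix $y$, and write $\nu=\nu_y'$ and $m=m(\nu)$. Under $w\,\nu(dw)$, the density $f$ of $\log w$ is a mixture, of total mass $m$, of Gaussian densities with variances at least $u^5$. Treat separately the points within $2\sqrt u$ standard deviations of each mean and those farther away. This gives
$$f(z+t)\le(1+C/u)f(z)+me^{-2u},\qquad|t|\le2u.$$
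The same inequality holds for the average
$$g(z)=e^z\nu(e^z,\infty)=\int_0^\infty f(z+t)e^{-t}\,dt.$$

Let $k(s)=\frac d{ds}L_\nu(e^s)$. Then $k(s)=g(z)$, where $z$ is the unique solution of $\log g(z)-z=s$, and $k(s)=0$ if there is no solution.

Suppose that $k(s')=g(z')>me^{-u}$, with $z'$ the solution for $s'$. Then $g(z)/g(z')=1+O(1/u)$ for $|z-z'|\le2u$. On this interval, $\log g(z)-z$ takes every value in $[s'-u,s'+u]$. Thus in all cases
$$k(s')\le(1+C/u)k(s)+me^{-u},\qquad|s-s'|\le u .$$

Integrate over $y$, and use the inequality in both directions. For $|t|\le u$ we obtain
$$H(s+t)-H(s)=tH'(s)+O\big(|t|\,(H'(s)/u+e^{-u})\big).\tag{17}$$
The variable $\log\xi+\gamma$ has mean zero, and it exceeds $t$ in absolute value with probability $O(e^{-t})$. Hence
$$|\mathbb EH(s+\gamma+\log\xi)-H(s)|\le CH'(s)/u+Ce^{-u}.$$
Applying (17) again, with $t$ a large multiple of $\pm1/u$, gives
$$H(s-C/u)-Ce^{-u}\le\mathbb EH(s+\gamma+\log\xi)\le H(s+C/u)+Ce^{-u}.$$
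Combining this with (16) proves the lemma, since $\mathbb P[\theta\xi>e^{-7nR/8}]\le e^{-u}$. ∎

*Proof of Lemma 3.* Let $P$ be a probability measure and let $T$ be feasible in (7). Put $s_x=\int T(x,y)W(y|x)\,dy$ and $s=\mathbb Es_X$. Then
$$s(1-s)={\rm Var}(s_X)+\mathbb E[s_X(1-s_X)].$$

If the first term is the larger, replace $P(dx)$ by $(1+\rho(s_x-s))P(dx)$. The new pair is feasible for $(1+\rho)\theta$, and the objective gains $\rho\,{\rm Var}(s_X)\ge\rho s(1-s)/2$.

Otherwise, let $\bar T(x,y)$ be the mean of $T(x,y')$, where $y'$ is $y$ with a uniformly chosen coordinate $I$ redrawn from $q$. The test $T+\rho(1-T)\bar T$ is feasible for $(1+\rho)\theta$, and the objective gains
$$\rho\,\mathbb E\big[(1-T(X,Y))\,T(X,Y')\big].$$
If the coordinate were instead redrawn from $W(\cdot|X_I)$, this expectation would equal
$$\mathbb E[T(1-T)]+\tfrac12\mathbb E\big(T(X,Y)-T(X,Y')\big)^2\ \ge\ \frac{\mathbb E[s_X(1-s_X)]}n\ \ge\ \frac{s(1-s)}{2n},$$
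by the Efron–Stein inequality applied conditionally on $X$.

Every letter costs at most $n\beta$. By (iii), the likelihood ratio between the two ways of redrawing has $\alpha$th moment at most $n^C$. Hölder's inequality now shows that the gain is at least $\rho n^{-C}[s(1-s)]^{\alpha/(\alpha-1)}$. Let $s$ tend to $S(\theta)$. ∎

## Appendix D: Proof of Lemma 4

The derivative of $\log\theta(t)$ is $ns/(t(s+t))$. It tends to $\kappa$ uniformly for $|t-t_0|\le n^{2/3}$, which gives the first claim. Put $t=t_0+v$.

*Proof of (a).* Fix $B>0$ and put $h=B/(n+1)$. Let $(Y,D)$ be uniform on
$$\{y\ge0,\ \ d\in[0,h]^{n+1},\ \ |y|+|d|=s+t+B/2+n^{-1/4}\}.$$
Given $D$, the vector $Y$ is uniform on $\mathcal D_{s+t'}$, where $t'=t+B/2+n^{-1/4}-|D|$.

The density of $D$ is proportional to $(s+t')^n$. Given $Y\ge x$ for a codeword $x$, it is proportional to $(t')^n$. Both densities vary by a bounded factor, and under the uniform law $|D|-B/2$ has order $n^{-1/2}$. So both laws are within $o(1)$ of uniform in total variation, and $t\le t'\le t+2n^{-1/4}$ with probability tending to one.

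Translation along a coordinate axis shows that $(s+t)^n\phi(t)$ is nondecreasing. Therefore
$$\phi(t)\le\mathbb P[\exists x:Y\ge x]+o(1),\qquad\sum_x\mathbb P[Y\ge x]\to e^{\kappa v}.$$

Suppose that $x\le Y$ and that $x$ has fewer than $\rho n$ coordinates of size at least $h$. Then the $\lceil\rho n\rceil$ largest coordinates of $Y$ sum to at least $s-B$. This sum is $n(1+\beta)\rho\log(e/\rho)+o(n)$ in probability. For a small fixed $\rho$, all such codewords together therefore cover $Y$ with probability $o(1)$, and we discard them.

Given $Y+D$, the $Y_i$ are independent and uniform on $[(Y_i+D_i-h)^+,\,Y_i+D_i]$. Put $p_x=\mathbb P[Y\ge x\mid Y+D]$. Harris' inequality [22] states that decreasing events are positively correlated under a product measure. For $0<\pi<1$, apply it to the events $\{Y\not\ge x\}$ with $p_x\le\pi$, and use the union bound for the other codewords. Since $1-p\ge e^{-p/(1-\pi)}$ for $p\le\pi$, Jensen's inequality gives
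$$\phi(t)\le1-\exp\Big(-\frac{e^{\kappa v}}{1-\pi}\Big)+\sum_x\mathbb P[Y\ge x,\ p_x>\pi]+o(1).\tag{18}$$

Given $Y\ge x$ and $D$, the vector $Y-x$ is uniform on $\mathcal D_{t'}$. Fix $\lceil\rho n\rceil$ coordinates with $x_i\ge h$. The number of them with $Y_i-x_i\le h/4$ and $D_i\le h/4$ converges in law to a Poisson variable of mean $\rho B/16$, uniformly in $x$. Each such coordinate contributes a factor of at most $1/2$ to $p_x$.

The sum in (18) therefore vanishes when $n\to\infty$ and then $B\to\infty$. Letting $\pi\to0$ proves (a).

*Proof of (b).* Define a law $P_t$ as follows. Include each coordinate in a set $A$ independently with probability $s/(s+t)$, and let $X$ be uniform on the face of $\mathcal D_s$ supported on $A$. If $A$ is empty, let $X$ be a fixed vertex. For $z=y-X$, put
$$z_A=\sum_{i\in A}z_i,\qquad\varrho=\frac{(s+t)\,z_A}{st}.$$
We claim that, for every $y$ in the relative interior of $\mathcal D_{s+t}$,
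$$\mathbb E_{P_t}\big[\varrho\,1\{X\le y\}\big]=\Big(\frac t{s+t}\Big)^n.\tag{19}$$

To prove this, take independent unit exponentials $\xi_i$. Let $\lambda>0$ be the unique solution of $\sum_i\min\{y_i,\xi_i/\lambda\}=t$. Set $z_i=\min\{y_i,\xi_i/\lambda\}$ and $x=y-z$. Then $x\in\mathcal D_s$ and $x\le y$.

On a face with support $A$ of size $k$, substitute $\xi_i=\lambda z_i$ for $i\in A$. With respect to Lebesgue measure in $k-1$ of its coordinates, $x$ has density
$$\int_0^\infty z_A\lambda^{k-1}e^{-\lambda t}\,d\lambda=\frac{z_A\,(k-1)!}{t^k}\qquad\text{on }\{x\le y\}.$$
The density of $P_t$ on the same face is $s\,(t/(s+t))^{n+1}(k-1)!/t^k$. Since the law of $x$ has total mass one, (19) follows.

Draw the codewords independently from $P_{t_0}$, and let $Y$ be uniform on $\mathcal D_{s+t}$. Conditioning on $X\le Y$ leaves the law of $(A,X)$ unchanged. It makes $Y-X$ uniform on $\mathcal D_t$ and independent of $(A,X)$. Under this conditioning, and for either $P_t$ or $P_{t_0}$, the bounded variable $\varrho$ tends to $1$ in probability. It is below $1/2$ with probability exponentially small in $n$, uniformly for $|v|\le n^{2/3}$.

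The likelihood ratio $r=dP_{t_0}/dP_t$ compares two Bernoulli product laws whose parameters differ by $O(|v|/n)$. So
$$\mathbb E_{P_{t_0}}r=\exp\big(O(v^2/n)\big).\tag{20}$$

First fix $v$. By (19), $MP_t[X\le Y\mid Y]/\theta(t)\to1$ in $L^1$. By (20), $P_t$ and $P_{t_0}$ are within $o(1)$ in total variation, so the same holds for $P_{t_0}$. Therefore
$$\mathbb E\phi(t)=1-\mathbb E\big(1-P_{t_0}[X\le Y\mid Y]\big)^M\to1-\exp(-e^{\kappa v}).$$

Now let $-n^{2/3}\le v\le0$. Let $N$ count the codewords with $X\le Y$, $\varrho\ge1/2$ and $r\le e^{-\kappa v/2}$. By (20) and Markov's inequality, $\mathbb EN\ge\theta(t)(1-2e^{\kappa v/4})$ for large $n$. By (19),
$$\mathbb E[N\mid Y]\le2e^{-\kappa v/2}\theta(t)\le2e^{\kappa v/4}.$$
Given $Y$, the count $N$ is binomial, and $\mathbb EN\le\theta(t)$. Thus
$$\mathbb E\phi(t)\ge\mathbb EN-\tfrac12\mathbb E[N(N-1)]\ge\theta(t)\big(1-3e^{\kappa v/4}\big).\qquad∎$$
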